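# Stochastic Finite Learning of the k-Variable Pattern Languages from Noisy Text: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossmanith and Zeugmann showed that, for fixed $k$, the $k$-variable pattern languages can be identified exactly, with high confidence, from a constant number of random positive examples. They left the treatment of noisy data open. We study the same problem, again for fixed $k$, when every example is corrupted by random deletions, insertions and replacements of letters, at arbitrary known constant rates below one. As in their work, the variables are replaced by independent strings $u$ from an unknown distribution. Single letters have probability bounded from below, and no letter dominates among them.

The complexity is governed by the tail of $|u|$. Let $n$ be the length of the pattern, and suppose that $E[\exp(|u|^\gamma)]\le B$ for known constants $\gamma$ and $B$. If $\gamma>1/2$, which covers the uniform distribution, then quasipolynomial expected total learning time suffices. If $\gamma<1/2$, $B$ is large enough, and insertions or deletions occur, then every learner needs $\exp(\Omega(n^{1/3}/\log^2 n))$ examples in the worst case. The exponent $1/3$ is exact: time $E[\Lambda]\exp(n^{1/3}\log^{O(1)}n)$ suffices whenever the expected example length $E[\Lambda]$ is finite.

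**Keywords:** Pattern Languages, Stochastic Finite Learning, Noisy Data, Trace Reconstruction, Moment Problem

## 1. Introduction

Imagine that a collection of sequences, say genes or scanned records, has been produced from one template, and that you wish to know the template exactly. Some of its parts are constant, others vary, and a varying part may occur several times. Unfortunately, the device that reads the sequences drops, inserts and misreads a fixed fraction of the letters. Hence you will practically never see a correct example. Can you still find the template, and can you tell when to stop reading?

Without noise the answer is known. The templates are Angluin's [2] *patterns*. Rossmanith and Zeugmann [17] turned the Lange–Wiehagen algorithm [10] (LWA for short) into a *stochastic finite learner*. Such a learner stops by itself, and its only hypothesis is exactly correct with high probability. For patterns with a fixed number $k$ of variables, their learner needs constantly many examples and time linear in the expected example length. It requires only a little knowledge about the underlying distribution, and no assumption on higher moments. Efficient learners for other subclasses were given in [16] and [6] (cf. Zeugmann [19] for a survey).

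The introduction of [17] names noisy data as a subject for further research. The difficulty is that the LWA discards everything except the shortest examples. Once letters can be deleted, the shortest strings received are the most heavily damaged ones. Moreover, the noise changes the length of an example of length $n$ by about $\sqrt n$, whereas a shortest example may differ from a longer one by a single letter.

Noise has been studied in inductive inference under the assumption that correct data occur infinitely often and incorrect data only finitely often (cf. Stephan [18]). Random errors violate this assumption. Closer to our setting is *trace reconstruction* [4], which for pure deletion noise is the case $k=0$. After the bounds $\exp(O(n^{1/3}))$ [8, 12] and $\exp(\tilde O(n^{1/5}))$ [7], Burudgunte, Valiant and Wang [5] proved that quasipolynomially many traces suffice. Two preprints by OpenAI give a quasipolynomial time algorithm [14] and the lower bound $n^{\Omega(\log\log n)}$ [13]. *Population recovery* from deletions [3, 11] deals with mixtures of strings, at a cost that grows at least exponentially with the number of strings. These results do not cover even one variable, since the examples then form an unknown mixture of infinitely many strings of different lengths.

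We show that one can still work with the shortest examples, although one cannot recognize them. Our learner computes from the data a weight function that equals one at the minimum length and is negligible, on average, at all greater lengths. Averages with this weight can be estimated through the noise, and they are statistics of the shortest examples alone.

The cost of the weight function depends on the tail of the length of a substitution string $u$. The critical tail is $\exp(-\sqrt{|u|})$, the classical borderline for uniqueness in the Stieltjes moment problem (cf. [1]).

We summarize the results. The number $k\ge 1$ and the noise rates are fixed and known, the domain knowledge of [17] is assumed, and $n$ is the length of the target pattern.

(1) If $E[\exp(|u|^\gamma)]$ is bounded by a known constant for a known $\gamma>1/2$, then the expected total learning time is $\exp(\log^{O(1)}n)$. If deletions occur, no polynomial bound is possible, by [13].

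(2) If insertions or deletions occur, then there are two fixed distributions that together force every learner to read $\exp(\Omega(n^{1/3}/\log^2n))$ examples. Both have $E[\exp(|u|^\gamma)]<\infty$ for all $\gamma<1/2$. This holds already for $k=1$. Thus a single variable makes the problem much harder than trace reconstruction.

(3) For all distributions allowed in [17], expected time $E[\Lambda]\exp(n^{1/3}\log^{O(1)}n)$ suffices, where $\Lambda$ is the example length. This matches (2) up to the logarithmic factors in the exponent.

One ingredient, Proposition 2, is a variant of the separation theorem of [14], which builds on [5]. We claim no novelty for it. The appendix proves the form we need, so that our theorems do not depend on these preprints.

## 2. Preliminaries

Let $\mathcal A=\{0,\dots,q-1\}$ with $q\ge2$. A *pattern* $\pi$ is a non-empty string of letters from $\mathcal A$ and variables $x_0,x_1,\dots$, where the variables are numbered in the order of their first occurrence. Its language consists of all strings obtained by substituting non-empty strings for the variables. By $PAT$ we denote the class of all pattern languages, and by $PAT_k$ those generated by patterns with $k$ different variables.

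We write $w(i)$ for the $i$th symbol of $w$, and $[\,\cdot\,]$ for the indicator of an event. Furthermore, $E[Y;\mathcal E]$ is the expectation of $Y\cdot[\mathcal E]$. Logarithms are natural.

A random *example* $w$ arises by substituting independent strings $u_0,\dots,u_{k-1}$, each with distribution $d$ over $\mathcal A^+$. We set $n=|\pi|$ and $\Lambda=|w|$. Following [17], for independent $u,u'$ with distribution $d$ let
$$\alpha=\Pr(|u|=1),\qquad \beta=\Pr(u=u'\mid |u|=|u'|=1).$$
Fix $\alpha_*\in(0,1)$ and $\beta_*\in[1/q,1)$. Let $\mathcal D$ be the class of all $d$ with $\alpha\ge\alpha_*$, $\beta\le\beta_*$ and $E[|u|]<\infty$. For $\gamma\in(0,1)$ let
$$\mathcal D(\gamma,B)=\{d\in\mathcal D\mid E[\exp(|u|^\gamma)]\le B\}.$$
If $\alpha_*\le1/2$, the uniform distribution $d(u)=(2q)^{-|u|}$ belongs to $\mathcal D(\gamma,B)$ for every $\gamma<1$ and suitable $B$.

Let $\rho$ be a positive rational number with $\rho\le\alpha_*^k(1-\sqrt{\beta_*})$. Then $\Pr(\Lambda=n)=\alpha^k\ge\rho$. Now consider two different symbols, each of which is a letter or a variable of $\pi$. Given $\Lambda=n$, they take the same value with probability at most $\sqrt\beta$. Hence
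$$\Pr(\Lambda=n\text{ and the two symbols take different values})\ge\rho.\tag{1}$$

The noise has rational parameters $p\in(0,1]$ and $\sigma,\iota\in[0,1)$. It acts in three steps, and all choices are independent.

1. Every letter is deleted with probability $1-p$.
2. Every remaining letter is replaced with probability $\sigma$ by a uniformly random letter.
3. In front of every remaining letter, and at the end, $j\ge0$ uniformly random letters are inserted with probability $(1-\iota)\iota^j$.

The result is called a *trace*. A *noisy text* is a sequence of traces of independent examples, one trace for each example.

DEFINITION 1. A class of pattern languages is *stochastically finitely learnable from noisy text* with respect to a class of distributions if there is a learner with the following property. Given $\delta\in(0,1)$ and a noisy text for any target and any distribution from these classes, it stops with probability one, and with probability at least $1-\delta$ it outputs the target pattern.

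The *total learning time* is the number of bit operations until the learner stops, including the time for reading. Unless stated otherwise, constants may depend on $q,p,\sigma,\iota,k,\alpha_*,\beta_*,\gamma$ and $B$. The phrase "$N$ is large" means that $N$ exceeds such a constant.

Next, we describe the statistics our learner uses. For $\kappa>0$ let
$$\Omega_\kappa=\{e^{-\lambda+\mathrm i\varphi}\mid 0\le\lambda\le\kappa,\ \varphi^2\le\kappa\lambda\}.$$
By the Cauchy–Schwarz inequality, a product of at most $j$ elements of $\Omega_\kappa$ lies in $\Omega_{j\kappa}$. A *test* of *order* $r$ and *width* $\kappa$ is given by letters $a_1,\dots,a_r$ and *weights* $z_1,\dots,z_r\in\Omega_\kappa$. It is the function
$$S(w)=\sum_{0=i_0<i_1<\dots<i_r\le|w|}\ \prod_{l=1}^r[w(i_l)=a_l]\,z_l^{\,i_l-i_{l-1}}.$$
The test of order $0$ is the constant $1$. Clearly $|S(w)|\le|w|^r$, and the complex conjugate of a test is a test.

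LEMMA 1. *Let $j,r\ge 1$. A product of at most $j$ tests of order at most $r$ and width $\kappa$ is a sum of at most $(jr)^{jr}$ tests of order at most $jr$ and width $j\kappa$.*

*Proof.* Multiply out, and group the terms by the relative order, including ties, of the at most $jr$ positions. A group vanishes if tied positions carry different letters. Otherwise it is a test, each of whose weights is a product of at most $j$ old weights. ∎

Tests of small width can be estimated through the noise. The following lemma is a matrix form of the generating function identities used in trace reconstruction (cf. [7, 8, 12]).

LEMMA 2. *There are constants $\kappa_*\in(0,1)$ and $C$, depending only on the noise, with the following property. Let $N\ge1$, let $S$ be a test of order $r$ and width $\kappa_*$, and let $y\in\Omega_{\kappa_*}$ with $|y|\le e^{-1/N}$. Then there is an explicit function $f$ with $|f(v)|\le(CN)^{r+1}e^{-|v|/(CN)}$ such that, for every string $w$ and its trace $v$,*
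$$E[f(v)]=y^{|w|}S(w).$$

*Proof.* For $a\in\mathcal A$ let $M_a$ be the matrix with indices $0,\dots,r$ and diagonal $(yz_1,\dots,yz_r,y)$ whose entry $(l-1,l)$ is $yz_l[a=a_l]$. All other entries are zero. Then $y^{|w|}S(w)$ is the entry $(0,r)$ of $M_{w(1)}\cdots M_{w(|w|)}$. In this proof a bar denotes the average over $a$. Put
$$M'_a=I+\frac{M_a-I}{p},\quad M''_a=\frac{M'_a-\sigma\overline{M'}}{1-\sigma},\quad G=(1-\iota)I+\iota\overline{M'},\quad K_a=G^{-1}M''_a.$$
Let $f(v)$ be the entry $(0,r)$ of $K_{v(1)}\cdots K_{v(|v|)}G^{-1}$.

We first bound $f$. A diagonal entry $z=e^{-\lambda+\mathrm i\varphi}$ of $M_a$ lies in $\Omega_{2\kappa_*}$ and has $\lambda\ge1/N$. The corresponding entry of $K_a$ is
$$z'=\frac{1+(z-1)/p}{1+\iota(z-1)/p}.$$
With $c=(1-\iota)/p$ we get $\log|z'|=-c\lambda+O(\lambda^2+\varphi^2)=-c\lambda+O(\kappa_*\lambda)$. Hence, for small $\kappa_*$, we have $|z'|\le e^{-c/(2N)}$, and the diagonal entries of $G$ have modulus at least $1/2$. Since $G$ is bidiagonal, the entries of $G^{-1}$ and $K_a$ at distance $h\ge1$ above the diagonal are $e^{O(h)}$.

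Now $f(v)$ is a sum over non-decreasing sequences of indices. There are $2^{O(r)}$ choices for the jumps, and at least $|v|-r$ steps stay on the diagonal. Use half of the decay of these steps for the factor $e^{-|v|/(CN)}$, and sum at most $r+1$ geometric series with the other half. This gives the bound.

Finally, we average over the three steps of the noise in reverse order. Since $\overline{M''}=\overline{M'}$, an inserted string contributes
$$(1-\iota)(I-\iota\overline K)^{-1}=(1-\iota)(G-\iota\overline{M'})^{-1}G=G.$$
Thus the insertions turn each $K_a$ into $GK_a=M''_a$ and cancel the final $G^{-1}$. The replacements turn $M''_a$ into $(1-\sigma)M''_a+\sigma\overline{M''}=M'_a$. The deletions turn $M'_a$ into $pM'_a+(1-p)I=M_a$. ∎

## 3. The Analysis of Noisy Text

We first state the main results and compare them with the noise-free case. The number $k\ge1$ and the noise parameters are fixed and known to the learner.

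PROPOSITION 1 (Rossmanith and Zeugmann [17], Corollary 3). *Without noise, $PAT_k$ is stochastically finitely learnable with respect to $\mathcal D$ in time $O(E[\Lambda]\log(2/\delta))$.*

THEOREM 1. *Let $\gamma\in(1/2,1)$ and $B$ be fixed. Then $PAT_k$ is stochastically finitely learnable from noisy text with respect to $\mathcal D(\gamma,B)$. For some constant $c$, the expected total learning time is $O(\exp(\log^cn)\log(2/\delta))$.*

THEOREM 2. *$PAT_k$ is stochastically finitely learnable from noisy text with respect to $\mathcal D$. For some constant $c$, the expected total learning time is $O(E[\Lambda]\exp(n^{1/3}\log^cn)\log(2/\delta))$.*

THEOREM 3. *Let $p<1$ or $\iota>0$. There are $d,d'\in\mathcal D$, both with $E[\exp(|u|^\gamma)]<\infty$ for all $\gamma<1/2$, such that the following holds. Every learner for $PAT_k$ from noisy text with respect to $\{d,d'\}$, run with $\delta=1/3$, reads an expected number of $\exp(\Omega(n^{1/3}/\log^2n))$ traces for some pattern of length at most $n$ and one of the two distributions.*

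On $\mathcal D(\gamma,B)$ we have $E[\Lambda]=O(n)$. Therefore, for $\gamma<1/2$, large $B$ and noise as in Theorem 3, both the optimal sample complexity and the optimal total learning time are $\exp(n^{1/3+o(1)})$.

If $p<1$, the bound of Theorem 1 cannot be made polynomial. For any fixed $d$, a noisy text for the pattern $vx_0\cdots x_{k-1}$ can be simulated from deletion traces of the binary string $v$. By [13], reconstructing $v$ with constant success probability takes $|v|^{\Omega(\log\log|v|)}$ traces in the worst case.

The rest of this section provides the tools for Theorems 1 and 2. We refer to their settings as the *light case* and the *general case*, respectively.

### 3.1. Suppressing the Long Examples

Let $N\ge n$ and $\theta=N^{-2}$. A *filter* of degree $D$ is a function
$$R(m)=\sum_{|j|\le D}\hat R_je^{\mathrm ij\theta m}\qquad\text{with } R(0)=1.$$
We put $\|R\|^2=\sum_j|\hat R_j|^2$. By Parseval's identity, $\|R\|\le\sup_{m\in\mathbb R}|R(m)|$.

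Our filters are built from the Chebyshev polynomials $T_D$. Recall that $|T_D|\le1$ on $[-1,1]$. For $|x|\ge1$, the value $|T_D(x)|$ increases with $|x|$, and it lies between $\frac12(|x|+\sqrt{x^2-1})^D$ and twice this number. In particular,
$$T_D(1+\eta^2/2)\ge\tfrac12e^{D\eta/2}\qquad(0\le\eta\le1).\tag{2}$$

LEMMA 3. *There is a constant $c$ such that the following holds for large $N$ and all integers $s$ with $\log N\le s\le N^{1/c}$. Put*

- *$\lambda=N^{-1}$, $D=s^{c-2}$ and $t=s^c$ in the light case,*
- *$\lambda=N^{-2/3}$, $D=\lfloor N^{5/3}/s\rfloor$ and $t=N^{1/3}s^c$ in the general case.*

*Let $1\le n'\le n\le N$ and $m=\Lambda-n'$. Then there is a filter $R$ of degree $D$ with*
$$\|R\|\le e^t\qquad\text{and}\qquad E\big[|R(m)|^2e^{-\lambda m};\,m>0\big]\le e^{-s}.$$
*In the general case one can take $c=20$, and the lower bound required of $N$ is absolute.*

*Proof.* We start with the general case. Let $A=16s^4N^{2/3}$, so that $A\le N$. Put $\varphi=\theta(A+1)$ and
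$$R(m)=T_D\Big(\frac{\cos\theta(m+A)}{\cos\varphi}\Big)\Big/\,T_D\Big(\frac{\cos\theta A}{\cos\varphi}\Big).$$
We have $\cos\theta A-\cos\varphi\ge\theta^2A/2$. By (2), the denominator is at least $\frac12\exp(D\theta\sqrt A/2)\ge\frac12e^s$. For $1\le m\le N^2$ the argument in the numerator lies in $[0,1]$, and thus $|R(m)|\le2e^{-s}$. For all real $m$,
$$|R(m)|\le(\sec\varphi+\tan\varphi)^D\le e^{2D\varphi}\le\exp(64s^3N^{1/3}).$$
For $m>N^2$, the square of this bound is outweighed by $e^{-\lambda m}\le\exp(-N^{4/3})$. Both claims follow.

In the light case, the difficulty is that a variable may occur very often. Then $m$ is spread over several scales, although $|u|$ has a light tail. We use one factor for each scale.

Let $b_1\ge\dots\ge b_h$ be the numbers of occurrences of the $k$ variables, together with $n-n'$ if $n'<n$. Thus $h\le k+1$ and $1\le b_i\le N$. Let $\ell=|u_0|+\dots+|u_{k-1}|$. Since $\ell^\gamma\le\sum_i|u_i|^\gamma$, we have $E[\exp(\ell^\gamma)]\le B^k$. Moreover, $m=\sum_ib_im_i$ with integers $m_i\ge0$ whose sum is at most $\ell$. If $m>0$ and $i$ is the least index with $m_i>0$, then
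$$b_i\le m\le b_i\ell.\tag{3}$$

Let $g=\lceil3/(2\gamma-1)\rceil$, and define
$$s_h=s,\qquad s_{j-1}=s_j^{g+3},\qquad L_j=s_j^{2g},\qquad D_j=2s_j^{g+1}.$$
Note that $D_j+\dots+D_h\le2D_j$. Choose the integer $c$ so large that $2D_1\le s^{c-2}$ and $L_1\le s^c$ for every $h\le k+1$. In particular, $L_1\le N$. Put
$$P_j(y)=T_{D_j}\Big(1+\frac{1/2-y}{L_j}\Big)\Big/\,T_{D_j}\Big(1+\frac1{2L_j}\Big).$$
Then $P_j(0)=1$ and $|P_j|\le1$ on $[0,L_j]$. By (2), $|P_j|\le2e^{-s_j}$ on $[1/2,L_j]$. For all real $y$ we have $|P_j(y)|\le(4+2|y|)^{D_j}$. We set
$$R(m)=\prod_{j=1}^hP_j(Y/b_j),\qquad\text{where } Y=\frac{\sin\theta m}{\theta}.$$
This is a filter of degree $D$. Since $|Y|\le N^2$, we get $\|R\|\le(6N^2)^{D}\le e^t$.

Now let $m>0$, and let $i$ be as in (3). Since $|Y|\le m\le N\ell$, the $j$th factor has modulus at most $(6N\ell)^{D_j}$. If $j\le i$ and $\ell\le L_j$, then $m\le N^2$, hence $m/2\le Y\le m$, and by (3) the $j$th factor has modulus at most $1$.

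*Case 1: $\ell\le L_i$.* Then $Y/b_i\in[1/2,L_i]$, so the first $i$ factors contribute at most $2e^{-s_i}$. If $i<h$, the remaining factors contribute at most
$$(6N^2)^{2D_{i+1}}\le\exp(12s_{i+1}^{g+2})\le e^{s_i-s}.$$
Thus $|R(m)|\le2e^{-s}$.

*Case 2: $\ell>L_i$.* Let $j\le i$ be the least index with $\ell>L_j$. The factors before the $j$th have modulus at most $1$. Since $\log N\le s_j<\ell^{1/(2g)}$ and $N$ is large,
$$\log|R(m)|^2\le4D_j\log(6N\ell)\le16\,\ell^{(g+2)/(2g)}\le\ell^\gamma-2s.$$
The last step uses $\gamma\ge(g+3)/(2g)$. This is the only place where $\gamma>1/2$ is needed.

Together, the two cases give $E[|R(m)|^2;\,m>0]\le(4+B^k)e^{-2s}\le e^{-s}$. ∎

### 3.2. Statistics of the Shortest Examples

For a function $F$ on strings, let
$$\mu(F)=E[F(w);\,\Lambda=n].$$
The filter of Lemma 3 may depend on the unknown pattern. However, the learner can compute an equally good filter from the data. It minimizes a quadratic form, as in the classical way of bounding an atom of a measure by its moments (cf. [1]).

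LEMMA 4. *Let $N\ge n$, $s$ and $t$ be as in Lemma 3, and let $e^{-s}<\rho/8$. Suppose we are given $N$, $s$, $\rho$ and at most $e^s$ tests of width $\kappa_*$ and order at most $s/(8\log N)$. Then, with probability at least $0.9$, we can compute $n$ and approximate $\mu(S)$ within $e^{-s/2}$ for all these tests $S$. This takes $e^{O(t)}$ traces and expected time $E[\Lambda]e^{O(t)}$.*

*Proof.* In both cases $(2D\theta)^2\le\kappa_*\lambda$, $2\lambda\le\kappa_*$ and $1\le\lambda N\le t$. Hence Lemma 2 applies to all
$$y=e^{-\lambda+\mathrm ij\theta}\quad\text{and}\quad y=e^{-2\lambda+\mathrm ij\theta}\qquad(|j|\le2D).$$
We estimate $E[y^\Lambda S(w)]$ for these $y$, for the given tests and for $S=1$. By Hoeffding's inequality, for every constant $C'$ there is a sample size $e^{O(t)}$ for which, with probability at least $0.9$, all errors are below $e^{-C't}$. Traces longer than $N^3$ can be given the value $0$, because of the decay in Lemma 2. Arithmetic with $N^{O(1)}$ bits then suffices. From now on assume that all estimates are this accurate, with $C'$ sufficiently large.

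For $n'=1,2,\dots,N$ consider
$$Q(R)=E\big[|R(\Lambda-n')|^2e^{-\lambda(\Lambda-n')}\big].$$
This is a Hermitian form in the coefficients of $R$, with entries $y^{-n'}E[y^\Lambda]$. Put $\nu=e^{-2t-s}$. Our estimates yield a Hermitian form $\tilde Q$ with $|\tilde Q(R)-Q(R)|\le\nu\|R\|^2$. Then $\Phi(R)=\tilde Q(R)+2\nu\|R\|^2$ satisfies
$$Q(R)+\nu\|R\|^2\le\Phi(R)\le Q(R)+3\nu\|R\|^2.$$
We minimize $\Phi$ over all filters of degree $D$. This amounts to solving a linear system of size $O(N^2)$.

Let $n'\le n$ and $m=\Lambda-n'$. For every filter,
$$Q(R)=\Pr(\Lambda=n')+E\big[|R(m)|^2e^{-\lambda m};\,m>0\big].$$
By Lemma 3, the minimum of $\Phi$ lies between $\Pr(\Lambda=n')$ and $\Pr(\Lambda=n')+4e^{-s}$. Consequently, $n$ is the first $n'$ for which the minimum is at least $\rho/2$. Furthermore, the minimizer $R$ for $n'=n$ satisfies
$$E\big[|R(m)|^2e^{-\lambda m};\,m>0\big]\le4e^{-s}\qquad\text{and}\qquad\|R\|\le2e^t.$$

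Finally, let $S$ be a given test, of order $r$. Then
$$|S(w)|e^{-\lambda m}\le(N+m)^re^{-m/N}\le N^{2r}\le e^{s/4}.$$
Therefore $E[|R(m)|^2e^{-2\lambda m}S(w)]$ differs from $\mu(S)$ by at most $4e^{-3s/4}$. This expectation is a linear combination of the estimated quantities, with known coefficients of total modulus $e^{O(t)}$. The lemma follows. ∎

### 3.3. From the Statistics to the Pattern

It remains to replace the union operation of the LWA, since we have statistics of the shortest examples rather than the examples themselves.

A *monomial* of degree $j$ is a product of $j$ indicators $[w(i)=a]$, regarded as a function on $\mathcal A^n$. *Polynomials* are complex linear combinations of monomials. We write $\|F\|_1$ for the sum of the moduli of the coefficients in a given representation of $F$.

Let $u$ be a string with $|u|\le n$. A *pseudo-measure of degree $K$ on $u$* is a linear functional $\Psi$ on the polynomials of degree at most $2K$ such that

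- $\Psi(F)$ depends only on the values of $F$ on the strings with prefix $u$, and
- $\Psi(|F|^2)\ge0$ whenever $F$ has degree at most $K$.

Such a functional obeys the Cauchy–Schwarz inequality. A monomial $F$ of degree at most $K$ satisfies $0\le\Psi(F)\le\Psi(1)$, because $F$ and $1-F$ equal their own squares.

PROPOSITION 2 (cf. [14, 5]). *There is an absolute constant $c_0$ such that the following holds for every $\kappa\in(0,1)$ and all sufficiently large $N$. Put $r=\lceil\log^4N\rceil$ and $\varepsilon=\exp(-\log^{c_0}N)$. Let $x\in\mathcal A^n$, where $n\le N$, and let $u$ with $|u|\le n$ not be a prefix of $x$. Let $\Psi$ be a pseudo-measure of degree $r$ on $u$ with $\Psi(1)=1$. Then some test $S$ of order at most $r$ and width $\kappa$ satisfies $|\Psi(S)-S(x)|\ge2\varepsilon$.*

The proof is in the appendix. As in [14], we apply the proposition from left to right. It concerns a single string, whereas $\mu$ is a mixture. We bridge this gap by interpolation, as is usual in the method of moments.

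LEMMA 5. *There is a constant $c_1$ such that the following holds for large $N$ and $s=\lceil\log^{c_1}N\rceil$. From $N$ one can compute a list of at most $e^s$ tests of width $\kappa_*$ and order at most $s/(8\log N)$. Given $n\le N$ and the values $\mu(S)$ within $e^{-s/2}$ for all tests on the list, one can compute $\pi$. Both computations take time $\exp(\log^{O(1)}N)$.*

*Proof.* Let $X$ be the set of the $J=q^k$ shortest strings in the language of $\pi$. We use Proposition 2 with $\kappa=\kappa_*/(2J)$.

*The list.* Take a net of $\Omega_\kappa$ with mesh $\varepsilon/(2N^{r+1})$ that is closed under conjugation. Let $\mathcal T$ be the set of all tests of order at most $r$ with weights in this net. Moving the weights of a test to the net changes the test by at most $\varepsilon/2$ in $\|\cdot\|_1$. Hence Proposition 2 holds with $S\in\mathcal T$ and with $\varepsilon$ in place of $2\varepsilon$. By the Cauchy–Schwarz inequality and scaling,
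$$\varepsilon^2\,\Psi(1)\le\max_{S\in\mathcal T}\Psi\big(|S-S(x)|^2\big)\tag{4}$$
for every pseudo-measure $\Psi$ of degree $r$ on a string that is not a prefix of $x$.

Evaluation at a string $x'\ne x$ is such a pseudo-measure. Thus there is a test $S_{x,x'}\in\mathcal T$ whose values at $x$ and $x'$ differ by at least $\varepsilon$. For $x\in X$ define
$$e_x=\prod_{x'\in X\setminus\{x\}}\frac{S_{x,x'}-S_{x,x'}(x')}{S_{x,x'}(x)-S_{x,x'}(x')}.$$
On $X$, this is the indicator of $x$. The functions $e_x$ occur only in the analysis.

Let $\mathcal P$ be the set of all products of at most $2J$ members of $\mathcal T$. Consider the functions
$$|e_x|^2|S-S(x)|^2,\qquad\Big|1-\sum_{x\in X}e_x\Big|^2,\qquad\Big|\sum_{x\in X'}e_x\Big|^2,\tag{5}$$
where $S\in\mathcal T$ and $X'\subseteq X$. Each is a linear combination of members of $\mathcal P$, with coefficients of total modulus at most $H=(J+1)^2(2N^r/\varepsilon)^{2J}$. Put $\tau=\varepsilon^2/(HN)$.

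Our list consists of the tests into which Lemma 1 expands the members of $\mathcal P$. For sufficiently large $c_1$ it has the required form, and the given values yield numbers $\tilde\mu(F)$ with $|\tilde\mu(F)-\mu(F)|\le\tau$ for all $F\in\mathcal P$.

*The computation.* Suppose that $\pi(1),\dots,\pi(i-1)$ are known. Let $U$ be the set of the at most $J$ strings obtained from this prefix by substituting letters for its variables. We compute pseudo-measures $\Psi_u$ of degree $K=Jr+1$ on the strings $u\in U$ such that $\Psi=\sum_u\Psi_u$ satisfies
$$|\Psi(F)-\tilde\mu(F)|\le3\tau\qquad\text{for all }F\in\mathcal P.$$

This is a semidefinite feasibility problem of size $\exp(\log^{O(1)}N)$. As coordinates we use the values of $\Psi_u$ on those characters of $\mathbb Z_q^{\,n-i+1}$ that involve at most $2K$ positions. All feasible coordinates have modulus at most $\Psi(1)\le2$.

To see that the problem is feasible, restrict $\mu$ to the strings with prefix $u$. Then add $\tau'=\tau/(JN^{2Jr})$ times the uniform distribution on all strings of length $n$ with this prefix. This solution has error at most $2\tau$, and all eigenvalues of its moment matrices are at least $\tau'$. Thus the feasible set contains a ball of radius $\exp(-\log^{O(1)}N)$, with room for rounding the linear constraints. The ellipsoid method [9] finds a feasible point within the time allowed.

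*The analysis.* On each function in (5), $\Psi$ and $\mu$ differ by at most $4H\tau=4\varepsilon^2/N$. On the functions of the first two kinds, $\mu$ vanishes. For $v=ua$ with $u\in U$ and $a\in\mathcal A$, define a seminorm on the polynomials of degree at most $Jr$ by
$$\|F\|_v^2=\Psi_u\big([w(i)=a]\,|F|^2\big).$$
Then $\sum_v\|F\|_v^2=\Psi(|F|^2)$.

The functional $F\mapsto\Psi_u([w(i)=a]\,|e_x|^2F)$ is a pseudo-measure of degree $r$ on $v$. If $v$ is not a prefix of $x$, then (4) gives
$$\|e_x\|_v^2\le\varepsilon^{-2}\max_{S\in\mathcal T}\Psi\big(|e_x|^2|S-S(x)|^2\big)\le4/N.\tag{6}$$

Let $f_v$ be the sum of the $e_x$ over all $x\in X$ with prefix $v$, and let
$$\mu_v=\Pr(\Lambda=n\text{ and $v$ is a prefix of }w)=\mu(|f_v|^2).$$
By (6) and the second function in (5), we have $\|1-f_v\|_v=O(N^{-1/2})$. By (6) again, $\|f_v\|_{v'}=O(N^{-1/2})$ for $v'\neq v$. The third function in (5) now yields $\|f_v\|_v^2=\mu_v+O(1/N)$. Consequently,
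$$\Psi_u([w(i)=a])=\|1\|_v^2=\mu_v+O(N^{-1/2}).$$

*The next symbol.* Let $\xi$ be a letter, or a variable occurring in $\pi(1)\cdots\pi(i-1)$. The probability that $\Lambda=n$ and $w(i)$ differs from the value of $\xi$ is a sum of at most $qJ$ numbers $\mu_v$. Since $N$ is large, we know it within $\rho/4$. It is zero if $\pi(i)=\xi$, and by (1) it is at least $\rho$ otherwise. So we can decide whether $\pi(i)=\xi$. If no $\xi$ qualifies, then $\pi(i)$ is the next unused variable. After $n$ rounds we have found $\pi$. ∎

## 4. Stochastic Finite Learning with High Confidence

The learner still has to find a bound $N$ on the pattern length.

*Proof of Theorems 1 and 2.* Let $N_0$ be a large constant. For $N=N_0,2N_0,4N_0,\dots$ the learner reads $N^2$ new traces. It calls a trace *short* if its length is at most $pN/2$. It accepts $N$ as soon as the fraction of short traces is at least $\rho/2$.

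If $N<n$, then by Chernoff's bound a trace is short with probability at most $e^{-pN/8}\le\rho/4$. On the other hand, the trace of a shortest example has expected length at most $(n+1)/(1-\iota)$. Put $N_1=8(n+1)/(p(1-\iota))$. For $N\ge N_1$, Markov's inequality shows that a trace is short with probability at least $3\rho/4$. By Hoeffding's inequality, a value $N<n$ is accepted, and a value $N\ge N_1$ is rejected, with probability at most $e^{-N}$ each. In particular, the accepted $N$ is at least $n$ with probability at least $0.9$.

Next, the learner applies Lemma 4, with new traces, to the list of Lemma 5. Then it computes a pattern by Lemma 5. These computations are cut off if they exceed their time bounds, which can happen only after an earlier failure. The result is $\pi$ with probability at least $0.8$.

Since $s=\log^{O(1)}N$, the expected cost for a given $N$ is $E[\Lambda]\exp(\log^{O(1)}N)$ in the light case. It is $E[\Lambda]\exp(N^{1/3}\log^{O(1)}N)$ in the general case. For $N\ge N_1$, the value $2N$ is reached with probability at most $e^{-N}$, so these values contribute only $O(E[\Lambda])$ to the expectation. All other values are $O(n)$. In the light case we also have $E[\Lambda]=O(n)$.

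Finally, the learner performs $O(\log(2/\delta))$ independent runs and outputs the most frequent result. By Hoeffding's inequality, this is $\pi$ with probability at least $1-\delta$. ∎

If efficiency is not required, the number of variables need not be known. Thus Theorem 11 of [17] also survives the noise.

COROLLARY 1. *For known noise parameters, $PAT$ is stochastically finitely learnable from noisy text with respect to $\mathcal D$.*

*Proof.* Read one trace $v$ and put $n_0=\lceil(2|v|+40)/p\rceil$. By Chernoff's bound, $n_0\ge n$ with probability at least $1-e^{-5}$. In this case $k\le n_0$, so we can compute a valid $\rho=e^{-O(n_0)}$.

For a string $x$, the test with the letters of $x$ and all weights $1$ is the indicator of $x$ on $\mathcal A^{|x|}$. Apply the general case of Lemma 4, whose constants do not depend on $k$, to these tests for all $|x|\le n_0$. Take $s=Cn_0^2$ and $N=s^{20}$ with a large constant $C$. We obtain $n$ and the probabilities of all examples of length $n$, with total error below $\rho/4$. The pattern is then read off as at the end of the proof of Lemma 5. Repetition gives the desired confidence. ∎

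## 5. The Lower Bound

We construct two distributions under which a constant letter of the pattern can hardly be told from a letter of the neighboring substitution string. Analytic functions that are very small near $1$ have been used for lower bounds in [8, 12, 15]. Here we need, in addition, a function that is close to $1-z$ and whose coefficients decay almost like $\exp(-\sqrt j)$.

LEMMA 6. *There are probability generating functions $G(z)=\sum_jG_jz^j$ and $H(z)=\sum_jH_jz^j$ and a constant $c>0$ such that*

(a) *$G_0\ge\alpha_*$ and $H_0\ge\alpha_*$,*

(b) *$\sum_j(G_j+H_j)\exp(j^\gamma)<\infty$ for all $\gamma<1/2$,*

(c) *$|G(z)-zH(z)|\le2\exp(-c/(x\log^2x))$ whenever $|z|\le1$ and $x=|1-z|>0$ is small.*

*Proof.* Using principal branches, for $0<\varepsilon\le1$ put
$$\psi(\zeta)=\int_0^1\zeta^{-b}\,db,\qquad f(z)=(1-z)e^{-\varepsilon\psi(1-z)}=\sum_jf_jz^j.$$
The function $f$ is holomorphic outside $[1,\infty)$, and its coefficients are real. For $\eta\in(0,1)$ let
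$$\Gamma_\eta=\{z\mid|z|\le2,\ \operatorname{Re}z\le1+|\operatorname{Im}z|^{1+\eta}\}.$$
This set contains the closed unit disc.

Let $z\in\Gamma_\eta$ with $x=|1-z|$ small. Then $|\arg(1-z)|\le\pi/2+2x^\eta$, and hence $\cos(b\arg(1-z))\ge1-b-2x^\eta$. Restricting the integral below to $1-b\le1/\log(1/x)$, we obtain
$$\operatorname{Re}\psi(1-z)\ge\int_0^1(1-b)x^{-b}\,db-2x^{\eta-1}\ge\frac1{2e\,x\log^2x}-2x^{\eta-1}\ge\frac1{6x\log^2x}.\tag{7}$$
Thus $f$ is continuous on $\Gamma_\eta$, with $f(1)=0$.

We estimate $f_j$ by Cauchy's formula along the boundary of $\Gamma_\eta$, where $|z|\ge1+x^{1+\eta}/9$. For $x\le j^{-1/2}$ we use (7), and otherwise we use the factor $|z|^{-j}$. This gives
$$|f_j|\le\exp\big(-\Omega(j^{(1-\eta)/2})\big)\qquad\text{for every }\eta\in(0,1).\tag{8}$$

Next, let $g(z)=f(z)-(1-z)=\sum_jg_jz^j$. With $\zeta=1-z$,
$$g'(z)=1-e^{-\varepsilon\psi(\zeta)}+\varepsilon\zeta\psi'(\zeta)e^{-\varepsilon\psi(\zeta)}.$$
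On the unit circle, $\operatorname{Re}\psi(\zeta)\ge0$ and $|\zeta\psi'(\zeta)|\le2/x$. Together with (7), this shows $|g'|=O(1+\log^2x)$, uniformly in $\varepsilon$. Moreover, $g'\to0$ pointwise for $z\ne1$ as $\varepsilon\to0$. By dominated convergence and Parseval's identity, $\sum_jj^2g_j^2\to0$. Since $g_0=e^{-\varepsilon}-1$, the Cauchy–Schwarz inequality gives $\sum_j|g_j|\to0$.

Let $f_j^+$ and $f_j^-$ be the positive and negative parts of $f_j$. Because $f(1)=0$, they have the same sum $Z$. Put
$$G_j=f_j^+/Z,\qquad H_j=f_{j+1}^-/Z.$$
Since $f_0>0$, both are probability distributions, and $G-zH=f/Z$. As $\varepsilon\to0$, the numbers $Z$, $G_0$ and $H_0$ tend to $1$. Fix $\varepsilon$ such that (a) holds and $Z\ge1/2$. Then (b) follows from (8), and (c) from (7). ∎

*Proof of Theorem 3.* For $j\ge0$ and $a\in\mathcal A$ let
$$d(0^ja)=G_j/q,\qquad d'(0^ja)=H_j/q.$$
Both distributions have $\alpha\ge\alpha_*$ and $\beta=1/q$, and they have the required tails by Lemma 6(b). Let
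$$\pi_m=0^mx_0\,0^mx_1\cdots0^mx_{k-1}.$$
We compare $\pi_m$ under $d$ with $\pi_{m+1}$ under $d'$. In both cases an example consists of $k$ independent runs of zeros, each followed by an independent uniform letter. The length of a run has the generating function $z^mG(z)$ and $z^{m+1}H(z)$, respectively.

We associate a *count* with each run. If $p<1$, it is the number of zeros of the run that are not deleted. Each zero contributes independently, with generating function $\phi(z)=1-p+pz$.

If $p=1$, then $\iota>0$. Inserted letters are uniform, so we may apply the replacements last. A zero, together with the string inserted in front of it, splits into pieces that consist of non-zero letters followed by one zero. The probability of a given sequence of $h$ pieces is $(1-\iota)(q/\iota)\prod(\iota/q)^{|\text{piece}|}$. Hence the pieces are independent, identically distributed, and independent of $h$. Moreover, $h$ has the generating function $\phi(z)=(1-\nu)z/(1-\nu z)$ for some $\nu\in(0,1)$. The count of a run is now its total number of pieces.

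In either case, the distribution of the trace given the $k$ counts is the same for both targets. Furthermore, a direct calculation gives
$$|\phi(z)|^2=1-c'|1-\phi(z)|^2\qquad(|z|=1),$$
with $c'=(1-p)/p$ and $c'=\nu$, respectively.

The generating functions of a count under the two targets differ by
$$\phi^m\cdot\big(G(\phi)-\phi H(\phi)\big).$$
Let $|z|=1$. If $|1-\phi|\le m^{-1/3}$, we bound the second factor by Lemma 6(c). Otherwise $|\phi|^m\le\exp(-c'm^{1/3}/2)$. So the difference is $\exp(-\Omega(m^{1/3}/\log^2m))$ on the unit circle, and the same bound holds for each of its coefficients.

By Lemma 6(b) and Chernoff's bound, there is a constant $C$ such that a count exceeds $Cm$ with probability $O(\exp(-m^{2/5}))$. Summing over the coefficients and over the $k$ runs, the total variation distance of the two trace distributions is
$$V=\exp\big(-\Omega(m^{1/3}/\log^2m)\big).$$

Suppose that the learner reads $M$ traces on average for $\pi_m$ under $d$. With probability at least $2/3-1/10$, it then outputs $\pi_m$ after at most $10M$ traces. For $\pi_{m+1}$ under $d'$, this event has probability at most $1/3$. Hence $10MV\ge7/30$. Taking $m=\lfloor n/k\rfloor-2$ proves the theorem. ∎

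## 6. Conclusions

For a fixed number of variables and known noise rates, the idea of learning from the shortest examples survives deletions, insertions and replacements. Without noise, only the expected length of the examples matters for the running time. With insertions or deletions, even finiteness of all moments does not exclude a sample complexity of $\exp(n^{1/3-o(1)})$. The complexity drops to quasipolynomial when the tail exponent passes $1/2$.

Several questions remain. We have not settled the case $\gamma=1/2$. The exponent $c$ in our proof of Theorem 1 grows exponentially with $k$, and we do not know whether it has to depend on $k$. It would also be desirable to replace the exact noise rates by bounds on them. Finally, like the learner of [17], ours needs shortest examples to have positive probability.

## Appendix. Proof of Proposition 2

The induction over scales is due to [5]. The use of pseudo-measures, of Gaussian windows, and of the chain in Step 3 follows [14]. We make no attempt to optimize the constants.

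Let $i_*$ be the first position at which $u$ and $x$ differ, and put $\Delta(F)=\Psi(F)-F(x)$. For $F$ of degree at most $r$ we have $|\Delta(F)|\le\|F\|_1$. Moreover, $\Delta(F)=0$ if $F$ depends only on positions before $i_*$.

For a test $S$ of order $j\ge1$ and $h\in\mathbb Z$, let $S_h$ be the sum of those terms of $S$ whose last position is $i_*+h$. Then $\Delta(S_h)=0$ for $h<0$, and $\sum_h\|S_h\|_1\le N^j$. Put
$$F_S(s)=\sum_{h\ge0}\Delta(S_h)e^{-sh}.$$
We say that $(j,\kappa',b,t)$ is *attained* if $t\ge j\log N$ and there are a test $S$, of order between $1$ and $j$ and width $\kappa'$, and a complex number $s$ with
$$\operatorname{Re}s=b,\qquad|\operatorname{Im}s|\le81b,\qquad|F_S(s)|\ge e^{-t}.$$

CLAIM. *There is an absolute constant $C$ with the following property. Suppose that $(j,\kappa',b,t)$ is attained, where $4j\le r$, $\kappa'\le1$ and $1/N\le b\le(\kappa'/100)^2$. Then $(4j,4\kappa',b^{3/2},Ct)$ is attained.*

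*Proof.* Let $S$ and $s$ be witnesses, and put $b'=b^{3/2}$.

*Step 1: most frequencies carry a signal.* On the half-plane $\operatorname{Re}s\ge b'$ we have $|F_S|\le e^t$. The Poisson kernel of this half-plane at $s$ is $\Omega(1/b)$ on the segment $b'+\mathrm i[0,b]$. Since $\log|F_S|$ is subharmonic,
$$\int_0^b\big(t-\log|F_S(b'+\mathrm i\omega)|\big)\,d\omega=O(tb).$$
By Markov's inequality there is a $T$ with $t\le T=O(t)$ such that $|F_S(b'+\mathrm i\omega)|\ge e^{-T}$ for all $\omega\in[0,b]$ outside a set of measure $b/8$. We call these $\omega$ *good*.

*Step 2: Gaussian windows.* Let $g_\tau(y)=\exp(-(y-\tau)^2/(2T))$ and
$$V_{\omega,\tau}=\sum_he^{-\mathrm i\omega h}g_\tau(b'h)S_h.$$
Then $\|V_{\omega,\tau}\|_1\le e^T$, and
$$F_S(b'+\mathrm i\omega)=\frac{e^{-T/2}}{\sqrt{2\pi T}}\int_{\mathbb R} e^{-\tau}\Delta(V_{\omega,\tau})\,d\tau.$$
For $\tau<0$ we have $|\Delta(V_{\omega,\tau})|\le e^{T-\tau^2/(2T)}$, since only $h\ge0$ contributes. So the range $|\tau|>6T$ contributes at most $2e^{-5T}$. For each good $\omega$ we can therefore fix a $\tau$ with $|\tau|\le6T$ such that $V_\omega=V_{\omega,\tau}$ satisfies $|\Delta(V_\omega)|\ge e^{-8T}$.

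*Step 3: a product of small total frequency.* Assign the frequency $\omega$ to $V_\omega$, and $-\omega$ to its conjugate. A product of one to four such factors is *balanced* if the sum of its frequencies has modulus at most $b'$. We show that some balanced product has $|\Delta|\ge e^{-100T}$.

Suppose not. Then
$$|\Psi(V_\omega)|^2\le\Psi(|V_\omega|^2)\le|V_\omega(x)|^2+e^{-100T},$$
and hence $|V_\omega(x)|\ge e^{-9T}$ for all good $\omega$. Put $U_\omega=V_\omega/V_\omega(x)$.

Choose a good $\omega^*\le b/2$, and numbers $0=y_0\le\dots\le y_M=\omega^*$ with steps at most $b'$ and $1\le M\le N$. For every $l$ there is an $\omega\in[0,b/2]$ such that $\omega$ and $\omega+y_l$ are both good. For $0<l<M$ let $W_l=U_{\omega+y_l}\overline{U_\omega}$ with such an $\omega$. Let $W_0=1$ and $W_M=U_{\omega^*}$.

Each of $|W_l|^2$ and $W_l\overline{W_{l-1}}$ is either $1$ or a balanced product divided by its value at $x$. Its value under $\Psi$ is thus within $e^{-64T}$ of $1$. Therefore $\Psi(|W_l-W_{l-1}|^2)\le4e^{-64T}$, and by the Cauchy–Schwarz inequality
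$$|\Psi(W_M)-1|\le2Ne^{-32T}\le2e^{-31T}.$$
But $|\Psi(W_M)-1|=|\Delta(V_{\omega^*})|/|V_{\omega^*}(x)|\ge e^{-9T}$, a contradiction.

*Step 4: back to a test.* Take such a product, with $m\le4$ factors, frequencies $\omega_l$ and window centers $\tau_l$. Group its terms by the relative order of the positions, as in Lemma 1. There are at most $(4j)^{4j}\le e^{4T}$ groups, so one of them has $|\Delta|\ge e^{-104T}$. Let $i_*+h_l$ be the last position of the $l$th factor. Number the factors so that $h_l\le h_m$ throughout this group.

For real $\lambda$ and a normal variable $\xi$ with mean $0$ and variance $1/T$,
$$g_\tau(y)=e^{\lambda\tau+\lambda^2T/2}\,E\big[e^{\mathrm i\xi(\tau+\lambda T)}e^{-(\lambda+\mathrm i\xi)y}\big].$$
Apply this to the $m$ windows, with independent $\xi_l$, with $\lambda_l=-1$ for $l<m$, and with $\lambda_m=m$. The factors in front multiply to at most $e^{52T}$. Put $s_l=(\lambda_l+\mathrm i\xi_l)b'+\mathrm i\omega_l$ and $s'=\sum_ls_l$. Then $\operatorname{Re}s'=b'$, and
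$$\prod_le^{-s_lh_l}=e^{-s'h_m}\prod_{l<m}(e^{s_l})^{h_m-h_l}.$$

For fixed $\xi_1,\dots,\xi_m$, the group thus turns into $\sum_he^{-s'h}S'_h$, where $S'$ has the form of a test of order at most $4j$. Each weight of $S'$ is a product of $m$ numbers. The $l$th factor contributes one of its own weights up to its last position, and $e^{s_l}$ afterwards. Since $|e^{s_l}|=e^{-b'}$ for $l<m$, we always have $|F_{S'}(s')|\le e^{4T}$. On the other hand, $E[|F_{S'}(s')|]\ge e^{-156T}$.

The probability that some $|\xi_l|$ exceeds $20$ is at most $8e^{-200T}$. Hence there is a choice with all $|\xi_l|\le20$ and $|F_{S'}(s')|\ge e^{-157T}$. For this choice, $|\operatorname{Im}s'|\le81b'$. Moreover, $|\operatorname{Im}s_l|\le2b$ and $4b^2\le\kappa'b'$, so $e^{s_l}\in\Omega_{\kappa'}$ for $l<m$. Thus $S'$ has width $4\kappa'$, and the claim is proved. ∎

To start the induction, let $\kappa_0=\kappa/(2r)$ and $b_0=(\kappa_0/100)^2$. Let $S$ be the test of order $1$ with letter $u(i_*)$ and weight $1$. Then $\Delta(S_0)=1$. By Jensen's formula, the mean of $\log|F_S(b_0+\mathrm i\omega)|$ over a period is non-negative. Since $|F_S|\le N$, there is an $\omega$ with $|\omega|\le b_0$ and $|F_S(b_0+\mathrm i\omega)|\ge e^{-t_0}$, where $t_0=4b_0^{-1}\log N$. So $(1,\kappa_0,b_0,t_0)$ is attained.

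Apply the claim until $b<1/N$. The number $I$ of applications is at most $1+\log_{3/2}\log N$, so $4^I\le r$ for large $N$. We obtain a test $S$ of order at most $r$ and width $\kappa/2$, and a number $s$ with $\operatorname{Re}s<1/N$ and $e^{-s}\in\Omega_{\kappa/2}$, such that
$$|F_S(s)|\ge\exp(-C^It_0)\ge\exp(-\log^{O(1)}N).$$
For large $N$ the exponent $O(1)$ is absolute. Multiplying all weights of $S$ by $e^{-s}$ gives a test $S''$ of width $\kappa$ with $\Delta(S'')=e^{-si_*}F_S(s)$. Since $|e^{-si_*}|\ge1/e$, the proposition follows. ∎
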